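# Thompson Sampling for Bandit Phase Retrieval Learns All at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit phase retrieval an action $a$ in the $d$-dimensional unit ball has mean reward $\langle a,\theta_\star\rangle^2$, and adaptive exploration achieves regret $\tilde O(d\sqrt n)$. We determine the learning curve of Thompson sampling with the exact posterior. When $\|\theta_\star\|=r$, there is a sharp threshold at $d^3/(27r^4)$ rounds. Before it, the algorithm earns at most $3/2$ times the reward of a random action. After it, the algorithm is almost optimal. Its worst-case regret is therefore $(1+o(1))\sqrt{d^3n/27}$, which misses the minimax rate by a factor of about $\sqrt d$. A policy that minimises the information ratio to within a factor $1+\varepsilon$ in every round can lose the same factor.

## 1 Introduction

Lattimore and Hao [2021] showed that a learner in bandit phase retrieval can use a little information to acquire more at a faster rate. Their algorithm was built to exploit this effect. They could not establish its guarantee for Thompson sampling, optimism or information-directed sampling. The obstacle they identified was describing what a general-purpose algorithm does while it still knows almost nothing.

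We give this description for Thompson sampling, including the constants. The algorithm does not exploit the effect, and the reason is unusual. It is not ignoring an informative action, since for a long time all unit actions have almost the same expected reward and information gain. It fails because it never favours any direction for long enough to break the symmetry of the posterior.

**Problem setting.** Let $r\in(0,1]$ be known and let $\theta_\star$ be uniform on the sphere of radius $r$ in $\mathbb R^d$. In round $t$ the learner plays $A_t$ in the unit ball and receives
$$X_t=\langle A_t,\theta_\star\rangle^2+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. The regret of a policy $\pi$ is
$$\mathfrak R_n(\pi,r)=\mathbb E\sum_{t=1}^n\big(r^2-\langle A_t,\theta_\star\rangle^2\big).$$
Thompson sampling (TS) draws a parameter from the posterior and plays its direction. By rotational symmetry, its regret is the same for every fixed $\theta_\star$ of norm $r$.

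**Contributions.** The main result is the learning curve. Limits are taken as $d\to\infty$ and are uniform in $r$.

**Theorem 1.** *Let $N=d^3/(27r^4)$, fix $s>0$ and put $t=\lceil sN\rceil$. The following hold for Thompson sampling.*

*(a) If $s<1$, then $\mathbb E\langle A_t,\theta_\star\rangle^2=(m+o(1))\,r^2/d$, where $m\in(1,3/2)$ solves*
$$m=1+\tfrac4{27}\,s\,m^3.$$
*Moreover, every unit vector $\widehat A$ computed from the first $t$ rounds satisfies $\mathbb E\langle\widehat A,\theta_\star\rangle^2\le\big(\frac3{1-s}+o(1)\big)r^2/d$.*

*(b) If $s>1$, then $\mathbb E\langle A_t,\theta_\star\rangle^2\ge(1-O(\log^{-3}d))\,r^2$.*

In comparison, the algorithm of Lattimore and Hao finds a constant-factor optimal action in $\tilde O(d^2/r^4)$ rounds.

**Theorem 2.** *If $n\ge d^3$ and $\log n=o(d)$, then $\sup_r\mathfrak R_n(\mathrm{TS},r)=(1+o(1))\sqrt{d^3n/27}$.*

For a distribution $p$ over actions, the information ratio $\Psi_t(p)$ is the squared expected regret divided by the expected information gain about $\theta_\star$, both computed under the posterior after $t$ rounds. Information-directed sampling minimises $\Psi_t$. Minimising it approximately is not enough.

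**Theorem 3.** *Fix $\varepsilon\in(0,1]$. For large $d$ and $n\ge d^3$ there are an $r$ and a policy $\pi$ whose action distributions $p_t$ always satisfy $\Psi_t(p_t)\le(1+\varepsilon)\inf_p\Psi_t(p)$, and for which $\mathfrak R_n(\pi,r)\ge\operatorname{const}\,\varepsilon^{3/2}\sqrt{d^3n}$.*

Up to constants, the lower bound extends to other models and to tempered posteriors. Consider mean rewards $\rho\,k(a,\theta)$ of either of two forms:

- $k(a,\theta)=\langle a,\theta\rangle^q$ on the unit sphere, with $q$ even;
- $k(a,\theta)=\prod_{i=1}^q\langle a^i,\theta^i\rangle$ on a product of $q\ge2$ unit spheres.

**Theorem 4.** *Let $d$ be large in terms of $q$, and let $n\ge d^{q+1}$ and $\beta>0$. Consider Thompson sampling with the uniform prior and the likelihood raised to the power $\beta$. There is a $\rho\le1$ for which its regret is at least $c_q\sqrt{d^{q+1}n}/\max(1,\beta)$ for every $\theta$, where $c_q>0$ depends only on $q$.*

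**Notation.** Except in Section 4, put
$$\rho=r^2,\qquad h=4\rho^2/d^3,\qquad \theta=\theta_\star/r,\qquad x=\sqrt d\,\theta,\qquad a_t=\sqrt d\,A_t.$$
Thus $hN=4/27$. Let $\mathcal F_t$ be generated by the first $t$ rounds, with conditional expectation $\mathbb E_t$. The conditional law $\mu_t$ of $x$ is even. Given $\mathcal F_t$, the vectors $x$ and $a_{t+1}$ are independent with this law. Set $\Sigma_t=\mathbb E_t[xx^\top]$ and $m_k(t)=\frac1d\operatorname{tr}\Sigma_t^k$. Then $m_1=1$ and
$$\mathbb E_t\langle A_{t+1},\theta\rangle^2=m_2(t)/d.\tag{1}$$
Since $\Sigma_t$ is a martingale, the expected reward is non-decreasing in $t$.

For a symmetric tensor $T$, brackets denote contraction, $\|T\|$ is the injective norm and $\|T\|_F$ the Frobenius norm. Constants $C$ may change between lines. In the proofs, $\tilde O$ hides powers of $\log d$, and $d$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-j})$ for every $j$. Standard tools (F1)–(F4) are stated in Appendix A.

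## 2 Related work

**Phase retrieval and ridge bandits.** The minimax rate $\tilde\Theta(d\sqrt n)$ is due to Lattimore and Hao [2021] and Huang et al. [2021]. The latter also obtain $\tilde\Theta(\sqrt{d^qn})$ for rewards $\langle a,\theta\rangle^q$. Jun et al. [2019] had conjectured the rate $d^{3/2}\sqrt n$ for bilinear bandits. Theorem 4 shows that Thompson sampling does suffer that rate.

The closest lower bounds are those of Lattimore and Hao for non-adaptive policies and of Rajaraman et al. [2023] for oracle-based algorithms and for UCB with unfavourable tie-breaking. Neither applies to Thompson sampling, which is adaptive, uses all the data and has no ties to break.

**Thompson sampling.** The method of Russo and Van Roy [2016] and Dong and Van Roy [2018] leads to an upper bound of order $d^{3/2}\sqrt{n\log n}$ here. Theorem 2 shows that its gap to the minimax rate comes from the algorithm and not from the analysis. Li [2026] proves polynomial upper bounds for non-monotone convex ridge losses.

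Thompson sampling is known to fail when suboptimal actions are very informative [Russo and Van Roy, 2014] and for some priors on convex functions [Bakhtiari et al., 2025]. Singhvi et al. [2026] compute its exact high-dimensional regret in Gaussian linear bandits, where the posterior is explicit and only a constant factor is lost.

**Techniques.** Following the covariance of a measure-valued martingale is the idea behind stochastic localisation [Eldan, 2013]. Moving spectral barriers come from Batson et al. [2012] and were combined with localisation by Lee and Vempala [2018]. We move the barrier along a characteristic, as is common in random matrix theory [von Soosten and Warzel, 2019]. An extra difficulty here is that the posterior is not log-concave, so its concentration has to be proved together with its dynamics.

## 3 A heuristic for the posterior dynamics

This section is informal and is not used in the proofs. Suppose that $\mu_t$ were Gaussian. One observation would then change the covariance by about
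$$\sqrt{h/d}\;X_{t+1}\,\Sigma_ta_{t+1}a_{t+1}^\top\Sigma_t.$$
The action itself has covariance $\Sigma_t$. So in an eigenbasis of $\Sigma_t$, the $(i,j)$ entry of this change has variance $h\lambda_i^3\lambda_j^3/d$. In the time variable $\tau=ht$, Itô's formula gives
$$\dot m_2=m_3^2,\qquad \dot m_3=3m_3m_4,\qquad\ldots$$
The power series solution begins $m_2=1+\tau+3\tau^2+12\tau^3+\cdots$. This is the start of the series solving $m=1+\tau m^3$, which is singular at $\tau=4/27$.

For uniformly random actions the cubes become squares. Then $\dot m_2=m_2^2$ and the singularity is at $\tau=1$. So adaptivity should speed up Thompson sampling by a factor of only $27/4$, although a factor of nearly $d$ is available.

Section 5 justifies the Gaussian approximation, Section 6 solves the dynamics, and Section 7 shows that the singularity triggers complete learning. First we give a short argument that does not track constants.

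## 4 A coarse lower bound

*Proof of Theorem 4.* Constants in this proof depend on $q$. Let $\sigma=c/\max(1,\beta)$ for a small $c$, and let $\rho^2=\sigma^2d^{q+1}/n$. The density of $A_{t+1}$ is proportional to $e^{-\beta V_t}$, where
$$V_t(u)=\tfrac12S_t(u)-\rho\sum_{s\le t}X_sk(A_s,u),\qquad S_t(u)=\rho^2\sum_{s\le t}k(A_s,u)^2.$$
Let $t^*$ be the first $t$ for which $\operatorname{Hess}(\beta V_t)\succeq-d/4$ fails somewhere.

Each spherical factor of $A_{t+1}$ has an even law. For $t<t^*$, (F1) and Hölder's inequality therefore give $\mathbb E_tk(A_{t+1},u)^2\le Cd^{-q}$ for every $u$. Since $k^2\le1$, a Chernoff bound and (F2) show that, with probability at least $1-e^{-d}$,
$$\max_uS_t(u)\le C\rho^2(nd^{-q}+d)\le C\sigma^2d\qquad\text{for all }t\le\min(t^*,n).$$
The processes $\exp\big(\pm\sigma^{-1}\rho\sum_{s\le t}\eta_sk(A_s,u)-S_t(u)/(2\sigma^2)\big)$ are martingales. So, after excluding a further probability $e^{-d}$, we have $\max_u|\rho\sum_{s\le t}\eta_sk(A_s,u)|\le C\sigma d$ for the same $t$. By Cauchy–Schwarz, the mean rewards contribute at most $\max_uS_t(u)$ to the sum in $V_t$.

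Both homogeneous parts of $V_t$ are thus bounded by $C\sigma d$. By (F2), so is the Hessian. For small $c$ this forces $t^*>n$. The expected total reward is then at most $\rho n(Cd^{-q/2}+2e^{-d})$, and the regret is at least $\rho n/2$. ∎

## 5 The posterior is nearly Gaussian

The density of $\mu_t$ on the sphere of radius $\sqrt d$ is proportional to $e^{-V_t}$, where
$$V_t(x)=-\tfrac12x^\top M_tx+\tfrac1{8d}T_t[x^{\otimes4}],\qquad M_t=\sqrt{h/d}\sum_{s\le t}X_sa_sa_s^\top,\qquad T_t=h\sum_{s\le t}a_s^{\otimes4}.$$
Let $H_t(\Gamma)=-M_t+\frac3{2d}T_t[\Gamma]$. Let $\kappa_t$ be the fourth cumulant of $\mu_t$, which is the symmetric tensor with
$$\kappa_t[v^{\otimes4}]=\mathbb E_t\langle v,x\rangle^4-3(v^\top\Sigma_tv)^2.$$
Put $L=\log^{40}d$ and $t_L=\min\{t:\|\Sigma_t\|>L\}$. Call round $t$ *regular* if the following hold.

- **(R1)** $\mu_t\le2\nu$ for an even probability measure $\nu$ on the same sphere with log-Sobolev constant at most $L^5$.
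- **(R2)** $\Sigma_t\succeq L^{-3}I$, and $\|\Sigma_t^{-1}-H_t(\Sigma_t)-zI\|\le d^{-2/5}$ for some $z\in\mathbb R$.
- **(R3)** $\|\kappa_t[v]\|_F\le d^{-2/5}$ for all unit $v$.
- **(R4)** $\mu_t(\langle v,x\rangle^2\le\delta^2v^\top\Sigma_tv)\le\delta+d^{-2/5}$ for all unit $v$ and $\delta\in(0,1)$.

**Theorem 5.** *W.o.p., every round $t\le\min(t_L,1/h)$ is regular.*

The proof is an induction based on a deterministic lemma.

**Lemma 6.** *Let $t\le1/h$, with $\|\Sigma_s\|\le L$ for all $s<t$. Then $t$ is regular provided that, for all unit $v$:*

*(a) $|T_t[v^{\otimes4}]-3h\sum_{s<t}(v^\top\Sigma_sv)^2|\le d^{-1/3}$;*

*(b) $\|M_t\|\le L^{5/2}$ and $\|T_t[v]\|_F\le L^{5/2}\sqrt d$;*

*(c) $\|\Gamma^{-1}-H_t(\Gamma)-zI\|\le d^{-1/3}$ for some $z\in\mathbb R$ and some $\Gamma$ with trace $d$ and $L^{-3}I\preceq\Gamma\preceq LI$.*

*Proof.* We drop the index $t$. By (a), $\|T\|\le4L^2$.

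**Step 1: Log-Sobolev inequality.** Let $b_s=\operatorname{tr}(\Sigma_s\Gamma)/d$. For $\theta=x/\sqrt d$ define
$$p=\theta^\top\Gamma^{-1}\theta,\qquad P=\big(\sqrt h\,(\theta^\top\Sigma_s\theta-b_s)\big)_{s<t}.$$
By (a), $\frac1dT[\Gamma]=h\sum_{s<t}b_s\Sigma_s+O(d^{-1/3})$ in operator norm. Completing the squares and using (c) gives, up to an additive constant,
$$V/d=\tfrac12p+\tfrac38\|P\|^2+e(\theta).$$
Here $e$ is a quadratic form plus a quartic form, each of norm $O(d^{-1/3})$.

Substitute $\theta=\Gamma^{1/2}\omega/\|\Gamma^{1/2}\omega\|$ with $\omega$ on the unit sphere. If $\omega$ is uniform, then $\theta$ is the direction of an $\mathcal N(0,\Gamma)$ vector and has density proportional to $p^{-d/2}$. So under $\mu$ the density of $\omega$ is proportional to $e^{-d(\Omega+e)}$, where
$$\Omega(p,P)=\tfrac12(p-1-\log p)+\tfrac38\|P\|^2.$$
This function is convex and has its minimum, zero, at $(1,0)$. Let $\mathcal B$ be the ball of radius $d^{-1/8}$ about that point, and let $\tilde\Omega$ be the supremum of the tangent planes of $\Omega$ at points of $\mathcal B$. Then $0\le\tilde\Omega\le\Omega$, with $\tilde\Omega=\Omega$ on $\mathcal B$. Let $\tilde\nu$ have density proportional to $e^{-d(\tilde\Omega+e)}$.

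The tangent planes have slope $O(d^{-1/8})$. Since $ht\le1$, the map $\omega\mapsto(p,P)$ has first and second derivatives of norm $\tilde O(1)$. Hence $\tilde\Omega+e$ is a supremum of functions whose Hessians on the sphere are at least $-\tilde O(d^{-1/8})$. By (F1), $\tilde\nu$ has log-Sobolev constant at most $2/d$. The map $\omega\mapsto x$ has derivative of norm at most $L^2\sqrt d$. So the image $\nu$ of $\tilde\nu$ has constant at most $2L^4$, and it is even.

It remains to compare $\mu$ with $\nu$. Each of $p-1$ and $\theta^\top\Sigma_s\theta-b_s$ is a traceless quadratic form in $\omega$ of norm $\tilde O(1)$, divided by $\omega^\top\Gamma\omega$. For uniform $\omega$, both $\|(p-1,P)\|^2$ and $\Omega$ therefore have mean $\tilde O(1/d)$. By concentration on the sphere, the event $(p,P)\notin\mathcal B$ has uniform measure at most $\exp(-d^{3/4}/\tilde O(1))$. By Jensen's inequality, the density of $\tilde\nu$ is at most $\exp(Cd^{2/3})$. So $\tilde\nu$ gives this event probability at most $1/2$, and hence $\mu\le2\nu$. This proves (R1).

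**Step 2: Moments.** From now on $\mathbb E$ and $\|\cdot\|_2$ refer to $\mu$. By (R1), unit linear forms are $\tilde O(1)$-subgaussian. The Poincaré inequality for $\nu$ gives
$$\operatorname{Var}_\mu(x^\top Bx)\le2\operatorname{Var}_\nu(x^\top Bx)=\tilde O(1)\|B\|_F^2.\tag{2}$$
In particular, the covariance $\Sigma_\nu$ of $\nu$ satisfies $\|\Sigma-\Sigma_\nu\|_F=\tilde O(1)$.

For a symmetric 3-tensor $R$, put $g_R(x)=R[x^{\otimes3}]-3R[\Sigma,x]$. With $\Sigma_\nu$ in place of $\Sigma$, this is an odd function whose partial derivatives are $\nu$-centred quadratic forms. Applying the Poincaré inequality and (2), and then restoring $\Sigma$, gives $\|g_R\|_2=\tilde O(1)\|R\|_F$.

**Step 3: Integration by parts.** Let $\zeta(x)=(d-1-\langle x,\nabla V\rangle)/d$. For Lipschitz $g$ and unit $w$, integration by parts on the sphere gives
$$\mathbb E\langle\nabla g,w\rangle-\tfrac1d\mathbb E[\langle\nabla g,x\rangle\langle w,x\rangle]=\mathbb E[g\,\langle w,\nabla V+\zeta x\rangle].\tag{3}$$
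The function $\zeta$ is $\tilde O(d^{-1/2})$-Lipschitz. Let $z'=\mathbb E_\nu\zeta$ and $H=H_t(\Sigma)+z'I$, so that $\|H\|\le CL^{5/2}$. Then
$$\langle w,\nabla V+\zeta x-Hx\rangle=\tfrac1{2d}\,g_{T[w]}(x)+(\zeta-z')\langle w,x\rangle.$$
By (b), (R1) and Step 2, this has $L^2$ norm $\tilde O(d^{-1/2})$.

Taking $g$ linear in (3) yields $\|H\Sigma-I\|=\tilde O(d^{-1/2})$, which implies (R2). Taking $w$ parallel to $\Sigma v$ then yields
$$\big|\mathbb E[g\langle v,x\rangle]-\mathbb E\langle\nabla g,\Sigma v\rangle\big|\le\tilde O(d^{-1/2})\|g\|_2+\tilde O(d^{-1})\|\langle\nabla g,x\rangle\|_2.$$
For $g=g_R$ the left side is $|\kappa[v,R]|$. Also $\langle\nabla g_R,x\rangle=3g_R+6R[\Sigma,x]$ has norm $\tilde O(\sqrt d)\|R\|_F$. This proves (R3).

Finally, let $\sigma^2=v^\top\Sigma v$ and let $g$ be $\langle v,x\rangle$ clipped to $[-\delta\sigma,\delta\sigma]$. We obtain $\sigma^2\mu(|\langle v,x\rangle|\le\delta\sigma)\le\delta\sigma^2+\tilde O(d^{-1/2})$, which proves (R4). ∎

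*Proof of Theorem 5.* Consider the martingale
$$F_t=h\sum_{s<t}\big(a_{s+1}^{\otimes4}-\mathbb E_sa_{s+1}^{\otimes4}\big),$$
stopped at $t_L$ or at the first irregular round, whichever comes first. W.o.p. the following hold for all $t\le1/h$.

1. $\|F_t\|_F\le\sqrt d\log d$. The increments have norm at most $2hd^2$, so this follows from (F3).

2. $\|F_t\|=\tilde O(1/d)$. For unit $v$, let $Z=\langle a_{s+1},v\rangle^4$. For $j\ge2$ we have $Z^j\le d^{j-2}\langle a_{s+1},v\rangle^{2j+4}$. By (R1), $Z$ therefore satisfies Bernstein's condition with variance $\tilde O(1)$ and scale $\tilde O(d)$. Now (F2) and (F3) give the bound $\tilde O(\sqrt{hd}+hd^2)$.

3. $\|M_t\|\le C(1+\|T_t\|)$. The mean rewards contribute $T_t[\theta,\theta]/2$ to $M_t$. For the noise, apply (F2) and the maximal inequality to the martingales $\exp\big(\pm\sqrt{hd}\sum_{s\le t}\eta_s\langle a_s,v\rangle^2-\frac d2T_t[v^{\otimes4}]\big)$.

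4. $|X_t|\le1+\log(d/\rho)$, by a union bound.

Round $0$ is regular by Lemma 6 with $\Gamma=I$. Let $t\le\min(t_L,1/h)$ and suppose that all earlier rounds are regular. Then
$$T_t[v^{\otimes4}]=h\sum_{s<t}\big(3(v^\top\Sigma_sv)^2+\kappa_s[v^{\otimes4}]\big)+F_t[v^{\otimes4}].$$
So (R3) and items 1–3 give conditions (a) and (b). By item 4, $\|H_t(\Sigma_{t-1})-H_{t-1}(\Sigma_{t-1})\|=\tilde O(1/d)$. Hence (R2) for round $t-1$ gives (c) with $\Gamma=\Sigma_{t-1}$. ∎

## 6 Locating the threshold

**Lemma 7.** *Let $t$ be regular with $\|\Sigma_t\|\le L$. Write $\Delta=\Sigma_{t+1}-\Sigma_t$ in an eigenbasis $(e_i)$ of $\Sigma_t$, with eigenvalues $(\lambda_i)$. For every $i$,*
$$\sum_j\Big|\mathbb E_t\Delta_{ij}^2-\frac hd\lambda_i^3\lambda_j^3\Big|\le hd^{-1/3}.\tag{4}$$
*On the event $\mathcal E=\{|X_{t+1}|\le1+\log(d/\rho)\}$, we have $\|\Delta\|_F=\tilde O(\rho/d)(1+|X_{t+1}|)=\tilde O(1/d)$.*

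*Proof.* We drop the time indices. The complement of $\mathcal E$ has conditional probability $O((\rho/d)^j)$ for every $j$. As $\|\Delta\|_F\le2d$, its contribution is negligible.

Let $g(x)=\rho\langle a,x\rangle^2/d^2$ and $\Lambda=e^{Xg-g^2/2}$. By Bayes' rule, $\Delta=\operatorname{Cov}_\mu(xx^\top,\Lambda)/\mathbb E_\mu\Lambda$. By (R1), $g$ is subexponential with scale $\tilde O(\rho/d)$. So on $\mathcal E$,
$$\|\Lambda-1-Xg\|_{L^2(\mu)}=\tilde O(\rho^2/d^2)(1+X^2).$$
By (2), $\|\operatorname{Cov}_\mu(xx^\top,f)\|_F\le\tilde O(1)\|f\|_{L^2(\mu)}$ for any $f$. This gives the bound on $\|\Delta\|_F$ and the expansion
$$\Delta=\frac{2\rho X}{d^2}\Sigma aa^\top\Sigma+\frac{\rho X}{d^2}\kappa[a,a]+E,\qquad\|E\|_F=\tilde O(\rho^2/d^2)(1+X^2).$$
Note that $\mathbb E_t[X^2\mid a]=1+\tilde O(d^{-2})$. By (2) and (R3),
$$\mathbb E_t\|\kappa[e_i,a,a]\|^2\le\tilde O(1)\|\kappa[e_i]\|_F^2+\|\kappa[e_i,\Sigma]\|^2=\tilde O(d^{1/5}).$$
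The $i$th rows of the three terms of $\Delta$ thus have mean squared norms $\tilde O(h)$, $\tilde O(hd^{-4/5})$ and $\tilde O(h/d)$. By Cauchy–Schwarz, keeping only the first term changes the left side of (4) by $\tilde O(hd^{-2/5})$. For that term, use
$$\mathbb E_t[a_i^2a_j^2]=\lambda_i\lambda_j(1+2\delta_{ij})+\kappa_{iijj}\qquad\text{and}\qquad\sum_j|\kappa_{iijj}|\le d^{1/10}.\qquad∎$$

We track the spectrum using a barrier at $1/y_t$. Define
$$\phi_k(y,\lambda)=\frac{\lambda^{k+2}}{(1-y\lambda)^{k+1}},\qquad f_k(t)=\frac1d\sum_i\phi_k(y_t,\lambda_i),\qquad u_k(t)=\frac1d\sum_i\lambda_i\phi_k(y_t,\lambda_i).$$
Since $\operatorname{tr}\Sigma_t=d$, the number $f_k$ is the $(k+1)$st moment of $\lambda_i/(1-y\lambda_i)$ under the probability weights $\lambda_i/d$. So while $0\le y\|\Sigma\|<1$,
$$f_jf_{k+1-j}\le f_1f_k\quad(1\le j\le k),\qquad yu_k\le f_k,\qquad yu_1=f_1-u_0.\tag{5}$$

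The barrier is either *frozen*, with $y_t=0$, or *moving*, with a fixed $y_0\in(0,1)$ and $y_{t+1}=y_t-hu_0(t)$. Call $t$ *safe* if every $s\le t$ is regular and satisfies
$$\|\Sigma_s\|\le L,\qquad0\le y_s\|\Sigma_s\|\le1-d^{-1/50},\qquad f_{60}(s)\le L^{61}.$$

**Lemma 8.** *Let $j_0=0$ for the frozen barrier and $j_0=1$ for a moving one. W.o.p., for all $k\le60$ and all $t\le1/h$ such that $t-1$ is safe,*
$$f_k(t)=f_k(0)+h\sum_{s<t}\sum_{j=j_0}^k(k+1-j)\,u_j(s)f_{k+1-j}(s)+O(d^{-1/10}).$$

*Proof.* Consider a safe round and work on $\mathcal E$. Put $\phi=\phi_k(y,\cdot)$ and $b=d^{1/50}$. All derivatives of $\phi$ are non-negative and non-decreasing. Within distance $\tilde O(1/d)$ of $\lambda_i$, the $l$th derivative is at most $\tilde O(b^l)\phi(\lambda_i)$. Also $f_k\le1+f_{60}=\tilde O(1)$.

Expand $\frac1d\operatorname{tr}\phi(\Sigma+\Delta)$ using (F4), and apply Lemma 7 to each term.

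- The linear term is $\frac1d\sum_i\phi'(\lambda_i)\Delta_{ii}$. It has negligible mean because $\mathbb E_t\Delta=0$. Its size is $\tilde O(b/d)$, and by (4) its second moment is $\tilde O(b^2hd^{-1/3})$.

- The quadratic term is $\frac1{2d}\sum_{i,j}\phi'[\lambda_i,\lambda_j]\Delta_{ij}^2$, where $0\le\phi'[\lambda_i,\lambda_j]\le\phi''(\lambda_i)+\phi''(\lambda_j)$. By (4) its mean is $hD_k+\tilde O(b^2hd^{-1/3})$, with
$$D_k=\frac1{2d^2}\sum_{i,j}\phi'[\lambda_i,\lambda_j]\lambda_i^3\lambda_j^3.$$

- The cubic term is at most $\frac1d\|\Delta\|_F\sum_i\phi'''(\lambda_i)\|\Delta e_i\|^2$ in absolute value, and the remainder is at most $\tilde O(b^4)\|\Delta\|_F^4$. Both bounds have mean $\tilde O(b^4h/d)$.

The nonlinear terms together have size $\tilde O(b^2/d^2)$ and mean absolute value $\tilde O(b^2h)$, so their second moment is negligible.

To compute $D_k$, write $R_i=(1-y\lambda_i)^{-1}$. Then $\phi_0'[\lambda_i,\lambda_j]=R_iR_j(R_i+R_j)$, so $D_0=u_0f_1$. Since $\phi_k=\partial_y^k\phi_0/k!$, Leibniz's rule gives
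$$D_k=\sum_{j=0}^k(k+1-j)u_jf_{k+1-j}.$$
Moving the barrier afterwards adds $-h(k+1)u_0f_{k+1}(1+\tilde O(b/d))$, which cancels the term $j=0$.

The increment of $f_k$, multiplied by the indicator of $\mathcal E$, therefore has the stated conditional mean up to $O(hd^{-1/4})$. It has size at most $d^{-1/2}$ and second moment $O(hd^{-1/4})$. Now apply (F3) over at most $1/h$ rounds, recalling that w.o.p. $\mathcal E$ occurs in all of them. ∎

**Theorem 9.** *Fix $y_0\in(0,1)$ and $\varepsilon>0$, and let $c=y_0(1-y_0)^2$. For the moving barrier, w.o.p. every $t$ with $ht\le c-\varepsilon$ is safe and satisfies*
$$f_0(t)=\frac1{1-y_0}+o(1),\qquad\frac{y_t}{f_1(t)}=c-ht+o(1),\qquad\frac1{\|\Sigma_t\|}\ge y_t\ge\frac{c-ht}{(1-y_0)^2}-o(1).$$

The largest possible value of $c$ is $4/27$, attained at $y_0=1/3$.

*Proof.* Round $0$ is safe. Suppose that $t-1$ is safe. The claim about $f_0$ is Lemma 8 with $k=0$.

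Let $\bar f_t=f_1(0)+h\sum_{s<t}u_1(s)f_1(s)$. Then $\bar f_t\ge(1-y_0)^{-2}$, and $f_1(t)=\bar f_t+o(1)$ by Lemma 8. For $s<t$, the last identity in (5) gives
$$\frac{y_{s+1}}{\bar f_{s+1}}-\frac{y_s}{\bar f_s}=-h\,\frac{u_0\bar f_s+(f_1-u_0)f_1}{\bar f_s\bar f_{s+1}}=-h(1+o(1)).$$
Since $y_0/\bar f_0=c$, summing proves the second claim and the lower bound on $y_t$.

It remains to show that $t$ is safe. We have $f_1/y\le2/\varepsilon$ up to round $t$. By (5), the drift of $f_{60}$ per round is at most $60^2(2/\varepsilon)hf_{60}$. Grönwall's inequality gives $f_{60}(t)=O(1)$.

One round changes $y\|\Sigma\|$ by $\tilde O(1/d)$, so $y_t\|\Sigma_t\|<1$. Since $\|\Sigma_t\|\ge1$,
$$(1-y_t\|\Sigma_t\|)^{-61}\le d\,f_{60}(t)=O(d).$$
Hence $y_t\|\Sigma_t\|\le1-d^{-1/50}$. Finally, $\|\Sigma_t\|\le1/y_t=O(1)$, and $t$ is regular by Theorem 5. ∎

**Corollary 10.** *(a) For $\tau\in(0,4/27)$, let $m(\tau)\in(1,3/2)$ solve $m=1+\tau m^3$. If $ht\to\tau$, then for every $\varepsilon>0$, w.o.p. $|m_2(t)-m(\tau)|\le\varepsilon$.*

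*(b) For every $\varepsilon>0$, w.o.p. $ht_L\le4/27+\varepsilon$.*

*Proof.* (a) For small $\delta>0$, choose $y_0<1/3$ with $y_0(1-y_0)^2=\tau+\delta$. This means that $1/(1-y_0)=m(\tau+\delta)$.

Compare this barrier with the one started at $1/3$. By Theorem 9 it has the smaller value of $f_0(t)$. Both $f_0$ and $f_1$ increase with $y$, so it also has the smaller value of $f_1(t)$. Hence $f_1(t)\le1/(4/27-\tau)$, whatever the value of $\delta$. It follows that $y_t=O(\delta)$ and
$$0\le f_0(t)-m_2(t)=y_tu_0(t)\le y_tf_1(t)=O(\delta).$$
Since $f_0(t)=m(\tau+\delta)+o(1)$, the claim follows by taking $\delta$ small.

(b) Up to round $\min(t_L,1/h)$, Lemma 8 for the frozen barrier gives
$$m_2(t)=1+h\sum_{s<t}m_3(s)^2+o(1),\qquad m_3(t)=\bar m_t+o(1),\qquad\bar m_t:=1+3h\sum_{s<t}m_3(s)m_4(s).$$
Fix a large $B$. We have $m'(\tau)\to\infty$ as $\tau\uparrow4/27$. So by (a) and the first equation, w.o.p. $m_3(t)\ge B$ for some $t\le N$.

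Jensen's inequality gives $m_4\ge m_3^{3/2}$, and the relative increments of $\bar m_t$ are $o(1)$. Hence the positive quantity $\bar m_t^{-3/2}$ falls by at least $2h$ in every round before $\min(t_L,1/h)$. Therefore $ht_L\le4/27+B^{-3/2}$. ∎

## 7 Learning after the threshold

After round $t_L$ the Gaussian approximation is unavailable, and we use arguments that need no regularity. Let $\Theta_t=\Sigma_t/d=\mathbb E_t[\theta\theta^\top]$.

**Lemma 11.** *For every $n$, $\ \mathbb E\sum_{t<n}\|\Theta_t-\Theta_t^2\|_F^2\le Cd^2\log(2+n\rho^2)/\rho^2$.*

*Proof.* Let $K_{ij,kl}=\operatorname{Cov}_t(\theta_i\theta_j,\theta_k\theta_l)$. The second moment operator of $A_{t+1}A_{t+1}^\top$ dominates $K$. So the posterior variance of the mean reward, averaged over $A_{t+1}$, is at least $\rho^2\|K\|_F^2$.

Since $\sum_jK_{ij,kj}=(\Theta_t-\Theta_t^2)_{ik}$, Cauchy–Schwarz gives $\|K\|_F^2\ge\|\Theta_t-\Theta_t^2\|_F^2/d$. By Lemma 13, the information gained in round $t+1$ is at least $\rho^2\|\Theta_t-\Theta_t^2\|_F^2/(4d)$.

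Comparing the law of the data with the uniform mixture over a $\delta$-net of the sphere bounds the total information by $d\log(3/\delta)+2n\rho^2\delta^2$. Take $\delta=(1+n\rho^2)^{-1/2}$. ∎

Put $\gamma=\log^{-4}d$, so that $L=\gamma^{-10}$. Call round $t$ *quiet* if $\|\Theta_t\|_F^2\le\gamma^{-3}/d$. The next lemma says that quiet rounds quickly improve any direction that is noticeably better than random.

**Lemma 12.** *Let $\ell\ge\gamma^{-8}/d$, let $t_1=t_0+\lceil\gamma/h\rceil$, and let $v$ be an $\mathcal F_{t_0}$-measurable unit vector. Let $\mathcal Q$ be the event that at least half the rounds in $[t_0,t_1)$ are quiet. There is an $\mathcal F_{t_1}$-measurable unit vector $v'$ with*
$$\mathbb P\big(\mathcal Q,\ \langle v,\theta\rangle^2\ge\ell,\ \langle v',\theta\rangle^2<2\ell\big)\le6\gamma.$$

*Proof.* We use the data collected by Thompson sampling to build a short vector $Y$ with $|\langle Y,\theta\rangle|\ge1$.

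**Step 1: Construction.** Let $\psi(\theta)=\operatorname{sign}\langle v,\theta\rangle\,\mathbf 1\{\langle v,\theta\rangle^2\ge\ell\}$ and $G(s)=\log(1+e^{-s})$. Start from $Y_{t_0}=0$ and define
$$w_t(\theta)=-\psi(\theta)\,G'\big(\psi(\theta)\langle Y_t,\theta\rangle\big).$$
Stop permanently at the first $t\in[t_0,t_1)$ with $\mathbb E_t|w_t(\theta)|\le\gamma$. Call the quiet rounds before stopping *active*. In an active round, write $A=A_{t+1}$ and set
$$Y_{t+1}=Y_t+\alpha\,\big(X_{t+1}-\rho A^\top\Theta_tA\big)\big(w_t(A)A-\mathbb E_t[w_t(\theta)\theta]\big),\qquad\alpha=\frac{\rho\gamma^3}{32d}.$$
In other rounds leave $Y$ unchanged. Then $Y$ is a martingale.

**Step 2: Progress.** Consider the loss $\mathcal L_t=|\psi(\theta)|\,G(\psi(\theta)\langle Y_t,\theta\rangle)$. Recall that $A$ and $\theta$ are conditionally independent and identically distributed. Since $G''\le1$, in an active round
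$$\mathbb E_t[\mathcal L_{t+1}-\mathcal L_t]\le-\alpha\rho\,\|\operatorname{Cov}_t(w_t\theta,\theta\theta^\top)\|_F^2+\alpha^2\|\Theta_t\|_F^2.$$
Pair this covariance tensor with $I\otimes v$, which has norm $\sqrt d$. The result is
$$\mathbb E_t[w_t\langle v,\theta\rangle]-\langle\mathbb E_t[w_t\theta],\Theta_tv\rangle\ \ge\ \gamma\sqrt\ell-\|\Theta_t\|^{3/2}\ \ge\ \gamma\sqrt\ell/2.$$
The last step uses $\|\Theta_t\|=\tilde O(d^{-1/2})$, which holds in quiet rounds. By the choice of $\alpha$, the expected loss falls by at least $\alpha\rho\gamma^2\ell/(8d)$ in each active round.

**Step 3: Conclusion.** The loss is non-negative and starts below $1$. So the number $J$ of active rounds satisfies
$$\mathbb EJ\le\frac{8d}{\alpha\rho\gamma^2\ell}\le\frac{1024\gamma^3}h,\qquad\mathbb E\|Y_{t_1}\|^2\le2\alpha^2\,\mathbb EJ\le\frac\gamma{2\ell}.$$
We exclude three events.

- $\mathcal Q$ occurs and the construction does not stop. Then $J\ge\gamma/(2h)$, which has probability at most $\gamma$.
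- $\|Y_{t_1}\|^2>1/(2\ell)$. This has probability at most $\gamma$.
- The construction stops, $\psi(\theta)\ne0$ and $|\langle Y_{t_1},\theta\rangle|<1$. Then $|w_t(\theta)|\ge1/4$ at the stopping time, which has probability at most $4\gamma$.

Take $v'$ to be the direction of $Y_{t_1}$. ∎

## 8 Proof of Theorems 1, 2 and 3

*Proof of Theorem 1.* (a) The first claim follows from (1) and Corollary 10(a), because $m_2\le d$. For the second, $\mathbb E_t\langle\widehat A,\theta\rangle^2\le\|\Sigma_t\|/d$. Theorem 9 with $y_0=1/3$ gives $\|\Sigma_t\|\le3/(1-s)+o(1)$ w.o.p.

(b) Fix a small $\varepsilon>0$ and let $t_0=\lceil(4/27+\varepsilon)/h\rceil$. W.o.p., $t_L\le t_0$ and $t_L$ is regular. Let $v$ be a top eigenvector of $\Sigma_{\min(t_L,t_0)}$. By (R4) with $\delta=\gamma$,
$$\mathbb P\big(\langle v,\theta\rangle^2\ge\gamma^{-8}/d\big)\ge1-2\gamma.$$
Apply Lemma 12 to $\lceil\log_2d\rceil$ consecutive blocks, doubling $\ell$ each time. This takes $o(1/h)$ rounds, and the final value of $\ell$ exceeds $1$. No two unit vectors have such a squared inner product. So with probability $1-O(\gamma\log d)$, some block contains more than $\gamma/(2h)$ rounds that are not quiet.

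Call round $t$ *solved* if $\|\Theta_t\|\ge1-d^{-1/4}$. We have
$$\|\Theta_t-\Theta_t^2\|_F\ge\begin{cases}\|\Theta_t\|_F/2&\text{if }\|\Theta_t\|\le1/2,\\(1-\|\Theta_t\|)/2&\text{otherwise.}\end{cases}\tag{6}$$
A round that is neither quiet nor solved thus has $\|\Theta_t-\Theta_t^2\|_F^2\ge\gamma^{-3}/(4d)$. By Lemma 11, the expected number of such rounds before $1/h$ is at most $C\gamma^3\log(d)/h$.

By Markov's inequality, some block therefore contains a solved round with probability $1-O(\log^{-3}d)$. Apply optional stopping to the submartingale $\|\Theta_t\|_F^2$ at the first solved round. This gives $\mathbb E\|\Theta_t\|_F^2\ge1-O(\log^{-3}d)$ whenever $ht\ge4/27+2\varepsilon$. Now use (1). ∎

*Proof of Theorem 2.* Note that $\sqrt{d^3n/27}=\rho\sqrt{nN}$ for every $r$. For the lower bound, choose $r$ so that $N=n$. Theorem 1(a) and monotonicity of the expected reward give regret $(1-o(1))\rho n$.

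For the upper bound, first let $n\le N\log^4d$. For every fixed $s>1$, Theorem 1(b) gives
$$\mathfrak R_n\le\rho\min(n,\lceil sN\rceil)+O(\rho n/\log^3d)\le(\sqrt s+o(1))\,\rho\sqrt{nN}.$$

Now let $B=n/N>\log^4d$. The conditional expected regret in round $t+1$ is $\rho(1-\|\Theta_t\|_F^2)$. If $\|\Theta_t\|\le1/2$, then (6) and $\|\Theta_t\|_F^2\ge1/d$ bound it by $4\rho d\|\Theta_t-\Theta_t^2\|_F^2$. Otherwise (6) bounds it by $4\rho\|\Theta_t-\Theta_t^2\|_F$. Lemma 11 and Cauchy–Schwarz give
$$\mathfrak R_n\le\frac{Cd^3\log(2+n\rho^2)}\rho+Cd\sqrt{n\log(2+n\rho^2)}.$$
Divided by $\sqrt{d^3n}$, this is $O\big(\log(Bd)/\sqrt B+\sqrt{\log(n)/d}\big)=o(1)$. ∎

*Proof of Theorem 3.* Choose $r$ so that $hn=(\varepsilon/10)^3$, and run Thompson sampling. By Theorem 9 with $y_0=1-\varepsilon/10$, w.o.p. every $t\le n$ is regular and has $\|\Sigma_t\|\le(1-\varepsilon/5)^{-1}+o(1)$.

In such a round every action has expected regret $(1-o(1))\rho$. By (R3) and Lemma 13, the information gain of an action $a$ in the unit ball is
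$$\big((a^\top\Sigma_ta)^2+o(1)\big)\rho^2/d^2.$$
The factor $(a^\top\Sigma_ta)^2$ is at most $\|\Sigma_t\|^2$, while its average under Thompson sampling is at least $m_2(t)^2\ge1$. So the information ratio of Thompson sampling is within a factor $(1-\varepsilon/5)^{-2}+o(1)<1+\varepsilon$ of the infimum.

Let $\pi$ follow Thompson sampling whenever this satisfies the constraint, and use any distribution satisfying it otherwise. W.o.p. the two policies agree for $n$ rounds. Hence $\pi$ has regret at least $\rho n/2=\frac14(\varepsilon/10)^{3/2}\sqrt{d^3n}$. ∎

## 9 Discussion

**Information ratios.** Lattimore and Hao observed that a uniform bound on the information ratio cannot give the optimal rate. Theorem 3 goes further. No analysis that tolerates a fixed multiplicative error in minimising the ratio can give it, even one that follows the ratio along the sample path. The theorem makes no claim about exact minimisation, which responds to very small asymmetries of the posterior.

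**Repairs.** By Theorem 4, flattening the likelihood does not help. Sharpening it cannot reach the minimax rate unless $\beta$ is at least of order $\sqrt d$, up to logarithms.

**Other links.** The symmetry of the posterior is essential to our lower bounds. For odd powers the posterior mean starts moving immediately, and our arguments do not apply. For even powers above two, we have not determined whether the threshold is sharp.

## References

- A. Bakhtiari, T. Lattimore and Cs. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
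- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
- K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
- T. Lattimore and B. Hao. Bandit phase retrieval. arXiv:2106.01660, 2021.
- Y. T. Lee and S. Vempala. Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. STOC, 2018.
- X. Li. Thompson sampling for non-monotone convex ridge bandits. arXiv:2609.10981, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. NeurIPS, 2014.
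- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
- P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.

## A Technical lemmas

**(F1) Bakry–Émery criterion** [Bakry et al., 2014]. Let $d\ge8$. Suppose $U$ satisfies $\operatorname{Hess}U\succeq-d/4$ on the unit sphere of $\mathb R^d$, or on a product of such spheres, in the sense of semiconvexity along geodesics. Then the probability density proportional to $e^{-U}$ has log-Sobolev constant at most $2/d$. A log-Sobolev constant $K$ implies that $\operatorname{Var}g\le K\,\mathbb E\|\nabla g\|^2$, and that centred $1$-Lipschitz functions are subgaussian with variance proxy $K$.

**(F2) Nets.** Consider polynomials of bounded degree on a product of boundedly many unit spheres, homogeneous in each factor. By polarisation, their first two derivatives are bounded by a constant times their supremum norm. Hence there is a set of $e^{Cd}$ points on which each such polynomial attains half its supremum norm.

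**(F3) Martingales.** Suppose real martingale differences $D_s$ have conditional $j$th absolute moments at most $\frac{j!}2v_sb^{j-2}$ for all $j\ge2$, with $\sum_sv_s\le v$. Bernstein's inequality says that, with probability at least $1-2e^{-z}$, all partial sums have absolute value at most $C(\sqrt{vz}+bz)$. For differences in a Hilbert space with norm at most $b$, the first $n$ partial sums have norm at most $b\sqrt{2nz}$ with the same probability [Pinelis, 1994].

**(F4) Trace functions.** Let $\Sigma=\operatorname{diag}(\lambda_i)$, let $\Delta$ be symmetric and let $\phi$ be smooth. The coefficient of $s^l$ in the Taylor expansion of $\operatorname{tr}\phi(\Sigma+s\Delta)$ is
$$\frac1l\sum_{i_1,\ldots,i_l}\phi'[\lambda_{i_1},\ldots,\lambda_{i_l}]\,\Delta_{i_1i_2}\cdots\Delta_{i_li_1}.$$
The divided difference $\phi'[\cdots]$ equals $\phi^{(l)}(\xi)/(l-1)!$ for some $\xi$ between its smallest and largest arguments.

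**Lemma 13.** *Let $g\in[0,1]$ be a random variable with variance $V$, and let $X=g+\eta$ with $\eta$ an independent standard Gaussian. Then $V/4\le V/2-V^2\le I(g;X)\le V/2$.*

*Proof.* The upper bound follows from $I(g;X)\le\frac12\log(1+V)$. For $|s|\le1$ we have $\log\mathbb Ee^{s(X-\mathbb Eg)}\le s^2/2+s^2V$. Apply the Donsker–Varadhan inequality with $s=g-\mathbb Eg$. It shows that the relative entropy of the law of $X$ given $g$, with respect to the law of $X$, is at least $s^2(1/2-V)$. Average over $g$ and use $V\le1/4$. ∎
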